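# A ONE-INEQUALITY CONVERGENCE PROOF FOR THE EXTENDED CQ ALGORITHM WITH SELECTION TECHNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Gao, Li and Zhou for their extended CQ algorithm. For a solvable multiple-sets split feasibility problem in Euclidean spaces and a step size $\gamma>0$ with $\gamma\|A\|^2<2$, we show that each iteration lowers the squared distance to every solution by at least a fixed multiple of a continuous merit function, whose zeros are exactly the solutions. Convergence then follows by compactness. The only property of projections used is the obtuse-angle inequality. The full column rank assumption of the original theorem is not needed.

**Key words:** *multiple-sets split feasibility problem, extended CQ algorithm, selection technique, Fejér monotonicity*

**Mathematics Subject Classification:** *47J25, 47N10, 90C25*

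---

## 1 Introduction

Let $C_1,\dots,C_s\subset\mathbb R^n$ and $Q_1,\dots,Q_t\subset\mathbb R^m$ be nonempty closed convex sets, and let $A\in\mathbb R^{m\times n}$. The multiple-sets split feasibility problem (MSFP) asks for a point of

$$\mathcal E:=\Big\{x\in\bigcap_{i=1}^s C_i \;:\; Ax\in\bigcap_{j=1}^t Q_j\Big\}. \tag{1.1}$$

The case $s=t=1$ is due to Censor and Elfving [7], and the general case to Censor *et al.* [8]. We write $L=\|A\|^2$ for the largest eigenvalue of $A^TA$.

For $s=t=1$, Byrne [4, 5] introduced the CQ algorithm, in which a gradient step is followed by a projection. For problems with many sets, a classical strategy is to treat only the set farthest from the current point. Farthest-set projections were analysed by Bregman [3]; see [1, 2, 9, 13] for later developments. Yao *et al.* [17] used this selection technique in gradient methods for the MSFP.

Gao, Li and Zhou [11] combined the selection technique with the CQ step. Their main result [11, Theorem 3.3] states that the iterates converge to a point of $\mathcal E$, provided that $\mathcal E\neq\emptyset$, $0<\gamma<2/L$ and $A$ has full column rank. Their proof, the only published one known to us, follows [4]. It uses a fixed point lemma, firm nonexpansiveness, and the Cheney–Goldstein result [10] on equality in the nonexpansiveness of a projection.

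A shorter argument can be assembled from the now standard analysis of CQ-type methods [6, 15, 16]. One proves a descent estimate for the gradient step and another for the projection. The second estimate concerns the intermediate point, whereas the sets were selected at the current iterate, so a further argument must connect the two points. Remark 3.4 sets out this route for comparison.

In this paper we estimate the whole iteration at once, in terms of the step $x_k-x_{k+1}$ and the residual of $Ax_k$. By the selection rule, the lengths of these two vectors bound all $s+t$ constraint violations at $x_k$. The proof therefore reduces to one chain of inequalities and the usual closing argument for Fejér monotone sequences [1, Theorem 2.16], which we include. The device of combining two projection inequalities and absorbing the cross term is familiar from the analysis of Korpelevich's extragradient method [14]. Our merit function is that of [17] with different weights.

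Section 2 recalls the projection inequality and the algorithm. Section 3 proves the theorem and compares the proof with the earlier arguments. Section 4 gives two examples, and Section 5 concludes.

## 2 The Extended CQ Algorithm

For a nonempty closed convex set $\Omega$ in a Euclidean space, let $P_\Omega(v)$ be the point of $\Omega$ nearest to $v$, and let $\operatorname{dist}(v,\Omega)=\|v-P_\Omega(v)\|$. We need one textbook fact.

**Lemma 2.1.** *If $p=P_\Omega(v)$ and $z\in\Omega$, then $\langle v-p,\;p-z\rangle\ge0$.*

*Proof.* For $0<\tau\le1$ the point $p-\tau(p-z)$ lies in $\Omega$, so

$$0\le\|v-p+\tau(p-z)\|^2-\|v-p\|^2=2\tau\langle v-p,p-z\rangle+\tau^2\|p-z\|^2 .$$

Divide by $\tau$ and let $\tau\to0$. □

The iteration of [11] is as follows.

---

**Algorithm 1** Extended CQ algorithm

**Initialization.** Choose $x_0\in\mathbb R^n$ and $\gamma>0$ with $\gamma L<2$. For $k=0,1,2,\dots$, perform two steps.

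**Step 1.** Choose $i_k$ maximizing $\operatorname{dist}(x_k,C_i)$ and $j_k$ maximizing $\operatorname{dist}(Ax_k,Q_j)$, breaking ties arbitrarily.

**Step 2.** Set

$$r_k=Ax_k-P_{Q_{j_k}}(Ax_k),\qquad x_{k+1}=P_{C_{i_k}}\big(x_k-\gamma A^Tr_k\big). \tag{2.1}$$

---

As in [11, Theorem 3.3], we study the infinite sequence $\{x_k\}$. The stopping test used in practice is treated in Corollary 3.3.

We measure infeasibility by the merit function

$$\varphi(x)=\max_{1\le i\le s}\operatorname{dist}(x,C_i)^2+2\gamma\max_{1\le j\le t}\operatorname{dist}(Ax,Q_j)^2. \tag{2.2}$$

It is continuous, because distance functions are. Since the sets are closed, it vanishes exactly on $\mathcal E$.

## 3 Convergence Analysis

Put $\theta=\sqrt{\gamma L/2}$. The step size condition says that $\theta<1$.

**Lemma 3.1.** *For every $z\in\mathcal E$ and every $k\ge 0$, the iterates of Algorithm 1 satisfy*

$$\|x_k-z\|^2-\|x_{k+1}-z\|^2\ \ge\ (1-\theta)\,\varphi(x_k). \tag{3.1}$$

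*Proof.* Write $d=x_k-x_{k+1}$, $p=P_{Q_{j_k}}(Ax_k)$ and $r=Ax_k-p$. Applied to the two projections in (2.1), Lemma 2.1 gives

$$\langle d-\gamma A^Tr,\;x_{k+1}-z\rangle\ge0\qquad\text{and}\qquad\langle r,\;p-Az\rangle\ge0 .$$

Using these in turn, and noting that $Ax_{k+1}-p=r-Ad$, we obtain

$$\begin{aligned}
\|x_k-z\|^2-\|x_{k+1}-z\|^2&=\|d\|^2+2\langle d,\;x_{k+1}-z\rangle\\
&\ge\|d\|^2+2\gamma\langle r,\;Ax_{k+1}-Az\rangle\\
&\ge\|d\|^2+2\gamma\langle r,\;r-Ad\rangle\\
&\ge(1-\theta)\big(\|d\|^2+2\gamma\|r\|^2\big).
\end{aligned}\tag{3.2}$$

The last line holds because $2\gamma\langle r,Ad\rangle\le2\theta\,\|d\|\,\sqrt{2\gamma}\,\|r\|\le\theta(\|d\|^2+2\gamma\|r\|^2)$. Finally, $\|d\|\ge\operatorname{dist}(x_k,C_{i_k})$ since $x_{k+1}\in C_{i_k}$, and $\|r\|=\operatorname{dist}(Ax_k,Q_{j_k})$. By Step 1, these two distances are the largest ones, so $\|d\|^2+2\gamma\|r\|^2\ge\varphi(x_k)$. □

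**Theorem 3.2.** *Let $A\in\mathbb R^{m\times n}$ have any rank. If $\mathcal E\ne\emptyset$, $\gamma>0$ and $\gamma L<2$, then every sequence generated by Algorithm 1 converges to a point of $\mathcal E$.*

*Proof.* Take $z\in\mathcal E$. By (3.1), $\|x_k-z\|$ is nonincreasing, hence convergent, and so $\varphi(x_k)\to0$. The bounded sequence $\{x_k\}$ has a cluster point $x^*$. By continuity $\varphi(x^*)=0$, that is, $x^*\in\mathcal E$. Now (3.1) with $z=x^*$ shows that $\|x_k-x^*\|$ is nonincreasing. It tends to zero along a subsequence, so $x_k\to x^*$. □

This proves [11, Theorem 3.3] in full, without its rank hypothesis. The same inequality also controls the stopping test of [11], which ends the algorithm once $\|g_k\|<\varepsilon$, where $g_k=x_k-P_{C_{i_k}}(x_k)+A^Tr_k$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, for every $\varepsilon>0$ there is an index $N$ such that $\|g_N\|<\varepsilon$ and*

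$$N\le\Big(1+\frac{L}{2\gamma}\Big)\frac{\operatorname{dist}(x_0,\mathcal E)^2}{(1-\theta)\,\varepsilon^2}.$$

*Proof.* The triangle and Cauchy–Schwarz inequalities give

$$\|g_k\|^2\le\big(\operatorname{dist}(x_k,C_{i_k})+\sqrt L\,\|r_k\|\big)^2\le\Big(1+\frac L{2\gamma}\Big)\varphi(x_k).$$

Summing (3.1) and taking the infimum over $z\in\mathcal E$ gives $\sum_k\varphi(x_k)\le\operatorname{dist}(x_0,\mathcal E)^2/(1-\theta)$. Thus a first index $N$ with $\|g_N\|<\varepsilon$ exists, and $N\varepsilon^2\le\sum_{k<N}\|g_k\|^2$ yields the bound. □

**Remark 3.4** (Comparison with the standard route)**.** The approach of [6, 15, 16], adapted to Algorithm 1, introduces $u_k=x_k-\gamma A^Tr_k$. Two separate expansions give

$$\|u_k-z\|^2\le\|x_k-z\|^2-\gamma(2-\gamma L)\|r_k\|^2,$$

$$\|x_{k+1}-z\|^2\le\|u_k-z\|^2-\operatorname{dist}(u_k,C_{i_k})^2 .$$

From these one deduces $r_k\to0$ and $\operatorname{dist}(u_k,C_{i_k})\to0$. The set $C_{i_k}$ need not be farthest from $u_k$. One therefore also shows that $u_k-x_k\to0$, and transfers the second limit to $x_k$ before applying the selection rule.

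The two computations are algebraically related: completing the square in the third line of (3.2) produces the term $\|d-\gamma A^Tr\|^2=\operatorname{dist}(u_k,C_{i_k})^2$. The simplification comes from keeping $d$ and $r$ as the variables. This removes the intermediate point, the second descent estimate and the transfer step, and leaves $\varphi(x_k)\to0$ as the only auxiliary limit.

**Remark 3.5** (Comparison with the original proof)**.** Our proof uses neither the fixed point lemma of [11] nor the Cheney–Goldstein result, and it does not even need continuity of projections. It also supplies a step left unproved in [11], where every cluster point is asserted to lie in $\bigcap_iC_i$. This is automatic when $s=1$. For $s>1$, however, $x_{k+1}$ is only known to lie in $C_{i_k}$, and the assertion depends on how $i_k$ is chosen.

## 4 Examples

Both examples are computed exactly, and neither is needed for the proof.

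### 4.1 Example 1

The selection rule and the strict step size bound cannot simply be dropped. Let $n=m=1$, $A=1$ and $x_0=1$.

First take $C_1=Q_1=\mathbb R$, $C_2=\{0\}$ and $\gamma=1$, and choose $i_k=1$ for all $k$ in violation of Step 1. Then $x_k=1$ for all $k$, although $\mathcal E=\{0\}$. Hence estimates that ignore the choice of $i_k$ cannot justify the step discussed in Remark 3.5.

Next take $s=t=1$, $C_1=\mathbb R$ and $Q_1=\{0\}$. Then $x_k=(1-\gamma)^k$, which diverges when $\gamma\ge2=2/L$.

### 4.2 Example 2

The chain (3.2) does not require the gradient step itself to approach $\mathcal E$. Indeed, $L$ enters it only through $\|Ad\|^2\le L\|d\|^2$. In Lemma 3.1 and Theorem 3.2 we may therefore replace $L$ by any $L'\ge0$ for which this bound holds on all the steps actually taken.

For instance, let $s=t=1$ and

$$A=\begin{pmatrix}1&3\\0&1\end{pmatrix},\qquad C_1=\mathbb R\times\{0\},\qquad Q_1=\{0\},\qquad \gamma=\tfrac12,\qquad x_0=(1,0)^T.$$

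Here $\mathcal E=\{0\}$ and $L\ge10$, so $\gamma L>2$. From $x_k=(a,0)^T$ with $a\neq0$, the gradient step leads to $u_k=(a/2,\,-3a/2)^T$, which is farther from the solution than $x_k$. All full steps are horizontal, however, so $L'=1$ is admissible and (3.1) holds with $\theta=1/2$. Explicitly, $x_{k+1}=(a/2,\,0)^T$, and (3.1) reads $3a^2/4\ge a^2/2$.

## 5 Conclusion

For a solvable MSFP in Euclidean spaces and a step size $\gamma>0$ with $\gamma L<2$, convergence of the extended CQ algorithm follows from the single inequality (3.1), whatever the rank of $A$. The inequality also bounds the number of iterations before termination.

Finite dimension is used only to extract a cluster point, and it cannot be dropped from the theorem. With $s=t=1$, $A=I$ and $\gamma=1$, the iteration becomes the method of alternating projections. Hundal [12] showed that this method can fail to converge in norm for two intersecting closed convex subsets of $\ell_2$.
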